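\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Sharp Modulus of the Optimal Feedback]{Sharp Modulus of Continuity of the Optimal Feedback for Mean Field Costs with Lipschitz Gradients on $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensoussan, Graber and Yam \cite{BGY} consider mean field type control in $\R^n$ with additive noise $\sigma\,dw$ and quadratic control cost. When the costs have Lipschitz gradients on the space of square integrable random variables and are close enough to convex, they show that the value function has a Lipschitz gradient. This is an average over the population, and we determine how much of it remains true for one agent. Before the terminal time, moving the law by $\epsilon$ in Wasserstein distance moves the optimal feedback at a fixed state by $O(\omega_\sigma(\epsilon))$, for an explicit modulus $\omega_\sigma$. This holds at each state common to both supports near which the original law has a density bounded below. For an arbitrary law it holds locally in mean square, with the worst perturbation chosen separately for each state. We construct convex costs for which the bound is attained, at the initial time and the uniform law on a cube, at every state and every scale. The constants are uniform over $|\sigma|\le1$. For fixed $\sigma$ of rank $k$, the modulus has order $\epsilon^{\min\{2/(n-k+2),\,6/(n+2)\}}$, multiplied by $\log(1/\epsilon)$ when $3k=2n+4$.
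\end{abstract}

\section{INTRODUCTION}
This paper concerns the control problem that Bensoussan, Graber and Yam \cite{BGY} pose on the Hilbert space of square integrable random variables. We find the exact worst-case order at which the optimal control of one agent reacts to a small change in the law of the population. The state lies in $\R^n$, the noise is additive with a possibly singular matrix $\sigma$, and the control cost is quadratic. The first order hypotheses of \cite{BGY} ask that the costs have Lipschitz gradients and a limited defect of convexity. Under them, \cite[Theorem 5.3]{BGY} shows that the gradient of the value function $V$ is Lipschitz as well. At a random variable $X$ with law $m$, this gradient has the form $\partial_mV(m,t)(X)$, and $\partial_mV(m,t)(x)$ is proportional to the velocity prescribed to an agent at $x$. The estimate is thus an average over the agents, and it allows a few of them to react strongly. The dependence on $m$ at a fixed $x$ matters in its own right. It is needed to read the master equation as an equation in $(x,m)$, and it tells an agent how accurately $m$ must be known. On this point the first order theory records only almost everywhere convergence \cite[(2.10)]{BGY}.

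The usual way to control the feedback at a fixed state is to assume that the data depend regularly on the measure at each fixed state. Lipschitz or smooth dependence on $m$ is then inherited by the solution. See Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, Chassagneux, Crisan and Delarue \cite{CCD}, and Gangbo, M\'esz\'aros, Mou and Zhang \cite{GMMZ}. Nonsmooth data are treated in \cite{MZ}, degenerate noise in \cite{BMM}, and the Hilbert space method is developed further in \cite{BGY2,BTY}. The hypothesis of a Lipschitz gradient on $L^2$ is weaker. It was used by Carmona and Delarue \cite{CD}, and it is the regularity produced by the Lasry--Lions regularization \cite{LL}. Gangbo and M\'esz\'aros \cite{GM} have shown that asking for more Fr\'echet derivatives on $L^2$ excludes most of the usual costs. The closest earlier estimate that we know under this hypothesis is in \cite[Section 3.1]{CD}. It says that $\partial_mV(m',t)-\partial_mV(m,t)$ is Lipschitz in $x$ and has size $W_2(m,m')$ in $L^2(m)$. Where $m$ has a density bounded below, interpolation then gives the H\"older exponent $2/(n+2)$, whatever the noise.

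We show that this exponent is optimal only when $\sigma=0$, and we find the optimal modulus for every $\sigma$. Let $\sigma_1,\dots,\sigma_n\le1$ be the singular values of $\sigma$. Define $h=h(s,\epsilon)>0$ and $\omega_\sigma$ by
\begin{equation}\label{eq:h}
h^2\prod_{i=1}^n\max\{h,\sigma_i\sqrt s\}=\epsilon^2,\qquad \omega_\sigma(\epsilon)=\int_0^1h(s,\epsilon)\,ds .
\end{equation}
In words, $h(s,\epsilon)$ is the height of the tallest Lipschitz bump of $L^2$ norm $\epsilon$ that covers the region explored by an agent in time $s$. For $t<T$ and $W_2(m,m')\le\epsilon$, Theorem \ref{thm:upper} bounds the change of the feedback by a multiple of $\omega_\sigma(\epsilon)$. The bound is pointwise where $m$ has a density bounded below, and it takes the form of a maximal inequality for arbitrary $m$. Theorem \ref{thm:lower} gives convex costs, depending on $\sigma$, that attain the bound at time $0$ at every point of a cube. The perturbations used there move no agent by more than $\epsilon$. The constants in the two theorems do not depend on $\sigma$, so they also describe vanishing noise. For fixed $\sigma$ of rank $k$, as $\epsilon\to0$,
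\begin{equation}\label{eq:orders}
\omega_\sigma(\epsilon)\asymp
\begin{cases}
\epsilon^{2/(n-k+2)}&\text{if }3k<2n+4,\\
\epsilon^{6/(n+2)}\log(1/\epsilon)&\text{if }3k=2n+4,\\
\epsilon^{6/(n+2)}&\text{if }3k>2n+4.
\end{cases}
\end{equation}
Each noisy direction removes one dimension from the interpolation exponent until that exponent has tripled. Further noisy directions then bring nothing.

The main difficulty in the example is that the mean square estimate prevents any one perturbation from affecting many agents strongly. A single cost, independent of time, must therefore recognize from the current law which agent to act on, at which scale, and how much time has passed. We store the position of the agent in a binary code carried by the perturbation, and we read the time from the mean. Several tools are borrowed. The cutoffs come from \cite{LL}, and the code is that of Gilbert and Varshamov, as used for minimax lower bounds \cite{Tsy}. Linearizing a forward-backward system with bounded random coefficients is standard; see \cite{MWZZ}. The sum \eqref{eq:Pi} is a discrete form of the $\chi^2$ information used in \cite{GGNP} for smoothed empirical measures.

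Section \ref{sec:form} sets up the problem, Sections \ref{sec:upper} and \ref{sec:lower} contain the two theorems, and Section \ref{sec:int} interprets them. Auxiliary statements are proved in the appendices.

\section{FORMALISM}\label{sec:form}
\subsection{LAW INVARIANT FUNCTIONALS}
Let $(\Omega,\mathcal A,\mathbb P)$ be the product of $[0,1]$ and the Wiener space of an $n$-dimensional Brownian motion $w$ on $[0,T]$. Let $\cF^s$ be the completed $\sigma$-field generated by the first coordinate and by $w(\tau)$, $\tau\le s$. We write $\cH=L^2(\Omega;\R^n)$, with inner product $((\cdot,\cdot))$ and norm $\|\cdot\|$, and $\cH_t$ for its subspace of $\cF^t$-measurable elements. The law of $X\in\cH$ is $\cL_X\in\mathcal P_2(\R^n)$, and $W_2$ is the Wasserstein distance. The notation $W_\infty(m,m')\le\epsilon$ means that some coupling satisfies $|X-X'|\le\epsilon$ a.s., which implies $W_2(m,m')\le\epsilon$.

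A functional on $\cH$, or a subset of $\cH$, is \emph{law invariant} if it does not distinguish between random variables with the same law. We have
\begin{equation}\label{eq:atomless}
\inf\{\|X-X'\|:\cL_{X'}=m'\}=W_2(\cL_X,m').
\end{equation}
This is clear when $X$ takes finitely many values, since its level sets are atomless, and it follows in general by density. In particular the distance to a law invariant set is law invariant.

\begin{lem}[{Lions; Carmona and Delarue \cite[Section 3.1]{CD}}]\label{lem:CD}
Let $u$ be a law invariant functional on $\cH$ or $\cH_t$ with an $L$-Lipschitz gradient. For each $m$ there is an $L$-Lipschitz map $\partial_mu(m):\R^n\to\R^n$, unique on $\supp m$, such that $D_Xu(X)=\partial_mu(m)(X)$ whenever $\cL_X=m$.
\end{lem}

\begin{lem}\label{lem:cutoff}
Let $\mathcal S\subset\cH$ be nonempty and law invariant, and let $r>0$. There is a law invariant $\chi:\cH\to[0,1]$, equal to $1$ where $\dist(\cdot,\mathcal S)\le r$ and to $0$ where $\dist(\cdot,\mathcal S)\ge2r$, whose gradient is bounded by $3/r$ and is $C/r^2$-Lipschitz. The constant $C$ is absolute.
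\end{lem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\subsection{CONTROL PROBLEM AND ASSUMPTIONS}
For $X\in\cH_t$ and a square integrable adapted control $v$, the state and the value function are
\begin{gather*}
X(s)=X+\int_t^sv(\tau)\,d\tau+\sigma(w(s)-w(t)),\\
V(X,t)=\inf_v\Big\{\frac\lambda2\int_t^T\|v(s)\|^2ds+\int_t^TF(X(s))\,ds+F_T(X(T))\Big\}.
\end{gather*}
We assume that $F$ and $F_T$ are law invariant and differentiable, and that for all $X_1,X_2\in\cH$,
\begin{equation}\label{eq:A1}
\begin{cases}
\|D_XF(X_1)-D_XF(X_2)\|\le c\|X_1-X_2\|,\\
((D_XF(X_1)-D_XF(X_2),X_1-X_2))\ge-c'\|X_1-X_2\|^2,\\
\text{and the same holds for $F_T$ with constants $c_T,c_T'$.}
\end{cases}
\end{equation}
All four constants are nonnegative, and
\begin{equation}\label{eq:A2}
\lambda>c_T'T+c'T^2/2 .
\end{equation}
For law invariant costs these are the hypotheses (4.1)--(4.4) and (4.7) of \cite{BGY}. We have written the last one in the form used in \cite[Appendix C]{BGY}; the display (4.7) there interchanges $c'$ and $c_T'$. For convex costs it holds for every $T$. After rotating $w$, and rotating and dilating the state space, we may also assume
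\begin{equation}\label{eq:A3}
\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad1\ge\sigma_1\ge\dots\ge\sigma_n\ge0 .
\end{equation}
The following statement collects what we use from \cite[Sections 3--5 and Appendix C]{BGY}.

\begin{prop}[\cite{BGY}]\label{prop:BGY}
Under \eqref{eq:A1} and \eqref{eq:A2}, for each $X\in\cH_t$ the system
\begin{equation}\label{eq:FB}
\begin{cases}
Y(s)=X-\frac1\lambda\int_t^sZ(\tau)\,d\tau+\sigma(w(s)-w(t)),\\[2pt]
Z(s)=\E\big[D_XF_T(Y(T))+\int_s^TD_XF(Y(\tau))\,d\tau\,\big|\,\cF^s\big]
\end{cases}
\end{equation}
has a unique square integrable adapted solution, and $-Z/\lambda$ is the unique optimal control. The functional $V(\cdot,t)$ is law invariant and differentiable on $\cH_t$, and $Z(s)=D_XV(Y(s),s)$. If $(Y',Z')$ starts from $X'$, then
\begin{equation}\label{eq:stab}
\|Y'(s)-Y(s)\|+\|Z'(s)-Z(s)\|\le L\|X'-X\|,\qquad t\le s\le T,
\end{equation}
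where $L$ depends only on $\lambda,T,c,c',c_T,c_T'$.
\end{prop}

The constant $L$ does not involve $\sigma$, because the noise cancels in $Y'-Y$. By Lemma \ref{lem:CD}, the optimal control of an agent at $x\in\supp m$ at time $t$ is $-\lambda^{-1}\partial_mV(m,t)(x)$. From now on $C$ denotes constants that depend only on $n,\lambda,T,c,c',c_T,c_T'$.

\subsection{THE MODULUS}
For $s>0$ and $0<\epsilon\le1$, let $h$ and $\omega_\sigma$ be given by \eqref{eq:h}, and put $I(s,\epsilon)=\int_0^sh(\tau,\epsilon)\,d\tau$. The product in \eqref{eq:h} is the largest of the numbers $h^{n-j}\sigma_1\cdots\sigma_js^{j/2}$, $0\le j\le n$. Hence, with the convention $1/0=\infty$,
\begin{equation}\label{eq:hmin}
h(s,\epsilon)=\min_{0\le j\le n}\Big(\frac{\epsilon^2}{\sigma_1\cdots\sigma_j\,s^{j/2}}\Big)^{1/(n-j+2)} .
\end{equation}

\begin{lem}\label{lem:h}
Under \eqref{eq:A3}, the following properties hold.
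\begin{enumerate}
\item[(i)] The function $h$ is continuous and nonincreasing in $s$. We have $h(s,\epsilon)\le\epsilon^{2/(n+2)}$ for all $s$, and $h(s,\epsilon)\ge\epsilon$ for $s\le1$.
\item[(ii)] For $0<\theta\le1$, we have $h(\theta s,\epsilon)\le\theta^{-n/4}h(s,\epsilon)$ and $h(s,\theta\epsilon)\ge\theta h(s,\epsilon)$.
\item[(iii)] For $0<s\le1$, we have $I(\sqrt s,\epsilon)^2\ge I(s,\epsilon)\,\omega_\sigma(\epsilon)$, and $I(s,\epsilon)/\omega_\sigma(\epsilon)$ is nonincreasing in $\epsilon$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\section{A STUDY OF THE OPTIMAL FEEDBACK}\label{sec:upper}
\subsection{A LINEAR SYSTEM WITH RANDOM COEFFICIENTS}
The difference of two solutions of \eqref{eq:FB} will be written as a linear system, with the change of law as a source term. We need to estimate its solution by the first conditional moment of the source.

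\begin{prop}\label{prop:lin}
Assume \eqref{eq:A2}. Let $\beta$ be a progressively measurable matrix process and $\beta_T$ an $\cF^T$-measurable matrix such that, for all $y\in\R^n$,
\[
|\beta(s)|\le c+c',\quad\beta(s)y\cdot y\ge-c'|y|^2,\qquad|\beta_T|\le c_T+c_T',\quad\beta_Ty\cdot y\ge-c_T'|y|^2 .
\]
Let $\cY,\cZ,\xi$ be square integrable and adapted, let $\xi_T\in\cH$, and suppose that
\[
\cY(s)=\cY(t)-\frac1\lambda\int_t^s\cZ\,d\tau,\qquad
\cZ(s)=\E\Big[\beta_T\cY(T)+\xi_T+\int_s^T(\beta\cY+\xi)\,d\tau\,\Big|\,\cF^s\Big].
\]
Then, almost surely,
\[
|\cZ(t)|\le C|\cY(t)|+C\,\E\Big[|\xi_T|+\int_t^T|\xi(s)|\,ds\,\Big|\,\cF^t\Big].
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\subsection{AVERAGING BY THE NOISE}
The next statement bounds the expectation, for one agent, of a Lipschitz function that is small in mean square over the population. The law $m$ is arbitrary, except in part (c), where we require
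\begin{equation}\label{eq:dens}
m\ge\theta\,dx\ \text{ on the ball }B(x_0,2r),\qquad\text{with }\theta>0,\ 0<r\le1 .
\end{equation}

\begin{prop}\label{prop:Theta}
Assume \eqref{eq:A1}--\eqref{eq:A3}. Given $t<T$, $m\in\mathcal P_2(\R^n)$ and $0<\epsilon\le1$, there is a Borel function $\Theta:(t,T]\times\R^n\to[0,\infty]$ with the following properties for each $s\in(t,T]$.
\begin{enumerate}
\item[(a)] Let $Y$ be the optimal trajectory from any $X\in\cH_t$ with law $m$. If $\psi\ge0$ is $1$-Lipschitz and $\E\,\psi(Y(s))^2\le\epsilon^2$, then $\E[\psi(Y(s))\,|\,\cF^t]\le\Theta(s,X)$ a.s.
\item[(b)] For every ball $B$ of radius one, $\int_B\Theta(s,x)^2\,m(dx)\le C\,h(s-t,\epsilon)^2$.
\item[(c)] Under \eqref{eq:dens}, there is $C'$, depending also on $\theta$ and $r$, such that $\Theta(s,\cdot)\le C'h(s-t,\epsilon)$ on $B(x_0,r)$ whenever $\epsilon\le1/C'$.
\end{enumerate}
\end{prop}
\begin{proof}
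See Appendix \ref{app:B}.
\end{proof}

\subsection{CONTINUITY OF THE FEEDBACK IN THE MEASURE}
\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A1}--\eqref{eq:A3}. Let $t<T$, $m\in\mathcal P_2(\R^n)$ and $0<\epsilon\le1$, and put $M_t=\max\{1,(T-t)^{-n/4}\}$. There is a Lipschitz function $S_\epsilon\ge0$ on $\supp m$ such that
\begin{equation}\label{eq:upper}
|\partial_mV(m',t)(x')-\partial_mV(m,t)(x)|\le C|x'-x|+S_\epsilon(x)
\end{equation}
for every $m'$ with $W_2(m,m')\le\epsilon$, every $x\in\supp m$ and every $x'\in\supp m'$. For every ball $B$ of radius one,
\begin{equation}\label{eq:max}
\Big(\int_BS_\epsilon^2\,dm\Big)^{1/2}\le CM_t\,\omega_\sigma(\epsilon).
\end{equation}
Under \eqref{eq:dens} we have moreover
\begin{equation}\label{eq:point}
S_\epsilon(x)\le C'M_t\,\omega_\sigma(\epsilon)\qquad\text{for all }x\in B(x_0,r),
\end{equation}
where $C'$ depends also on $\theta$ and $r$. Neither constant depends on $\sigma$.
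\end{theorem}

\begin{proof}
Fix $m'$. Mixing an optimal coupling with a small multiple of $m\otimes m'$, we find $X,X'\in\cH_0$ with laws $m,m'$ and $\|X'-X\|\le2\epsilon$, whose joint law dominates a positive multiple of $m\otimes m'$. Let $(Y,Z)$ and $(Y',Z')$ be the corresponding solutions of \eqref{eq:FB}, and set $\cY=Y'-Y$ and $\cZ=Z'-Z$.

Put $c_\pm=(c\pm c')/2$ and $\tilde F=F-\frac{c_-}2\|\cdot\|^2$. By \eqref{eq:A1},
\[
|((D_X\tilde F(X_1)-D_X\tilde F(X_2),X_1-X_2))|\le c_+\|X_1-X_2\|^2 .
\]
It follows that $D_X\tilde F$ is $c_+$-Lipschitz. Indeed, on any finite dimensional subspace, the mollifications of $\tilde F$ have symmetric Hessians with spectrum in $[-c_+,c_+]$.

Let $\Delta(s)=D_X\tilde F(Y'(s))-D_X\tilde F(Y(s))$. This process is adapted and continuous in $\cH$, and we take a progressively measurable version. Let $\bar\Delta(s)$ be its projection on the closed ball of $\R^n$ with center $0$ and radius $c_+|\cY(s)|$. Define
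\[
\xi=\Delta-\bar\Delta,\qquad\beta=c_-\mathrm{Id}+\bar\Delta\,\cY^*/|\cY|^2,
\]
where the last term is zero if $\cY=0$. Then $D_XF(Y')-D_XF(Y)=\beta\cY+\xi$. Since $|\beta-c_-\mathrm{Id}|\le c_+$, the process $\beta$ satisfies the hypotheses of Proposition \ref{prop:lin}.

For fixed $s$, let $\psi_s=|\partial_m\tilde F(\cL_{Y'(s)})-\partial_m\tilde F(\cL_{Y(s)})|$. By Lemma \ref{lem:CD} this function is $2c_+$-Lipschitz, and $\psi_s(Y(s))$ differs from $|\Delta(s)|$ by at most $c_+|\cY(s)|$. Using \eqref{eq:stab}, we get
\[
|\xi(s)|=\big(|\Delta(s)|-c_+|\cY(s)|\big)^+\le\psi_s(Y(s)),\qquad\big(\E\,\psi_s(Y(s))^2\big)^{1/2}\le4c_+L\epsilon .
\]
Proposition \ref{prop:Theta}(a), applied to $\psi_s/C$, gives $\E[|\xi(s)|\,|\,\cF^t]\le C\Theta(s,X)$. The terminal cost is treated in the same way. Proposition \ref{prop:lin} now yields
\begin{equation}\label{eq:ae}
|\partial_mV(m',t)(x')-\partial_mV(m,t)(x)|-C|x'-x|\le C\Theta(T,x)+C\int_t^T\Theta(s,x)\,ds
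\end{equation}
for $m\otimes m'$-a.e.\ $(x,x')$. By continuity in $x'$, for $m$-a.e.\ $x$ it holds at all $x'\in\supp m'$.

Define $S_\epsilon(x)$ as the supremum of the left side of \eqref{eq:ae} over all admissible $(m',x')$. Then $S_\epsilon\ge0$ and \eqref{eq:upper} holds. The functions in this supremum are uniformly Lipschitz in $x$, so countably many of them give the same supremum. Hence $S_\epsilon$ is bounded $m$-a.e.\ by the right side of \eqref{eq:ae}. By Lemma \ref{lem:h},
\[
h(T-t,\epsilon)+I(T-t,\epsilon)\le CM_t\,\omega_\sigma(\epsilon).
\]
Minkowski's inequality and Proposition \ref{prop:Theta}(b) give \eqref{eq:max}. In particular $S_\epsilon$ is finite and $C$-Lipschitz.

Under \eqref{eq:dens} and for small $\epsilon$, part (c) gives \eqref{eq:point} almost everywhere, and then everywhere by continuity. For the remaining $\epsilon$, the modulus $\omega_\sigma(\epsilon)\ge\epsilon$ is bounded below, and \eqref{eq:point} follows from \eqref{eq:max} and the Lipschitz bound.
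\end{proof}

\section{MAIN RESULT}\label{sec:lower}
\subsection{OPTIMALITY OF THE MODULUS}
\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\lambda>0$ and $T>0$, and let $m$ be the uniform law on $D=[0,1]^n$. There is $c_0=c_0(n,\lambda,T)>0$ with the following property. For every $\sigma$ satisfying \eqref{eq:A3}, there is a convex law invariant $F$ with $2\lambda$-Lipschitz gradient for which, with $F_T=\frac\lambda2\|\cdot\|^2$, the value function satisfies
\[
\sup\big\{|\partial_mV(m',0)(x)-\partial_mV(m,0)(x)|:\ \supp m'=D,\ W_\infty(m,m')\le\epsilon\big\}\ge c_0\,\omega_\sigma(\epsilon)
\]
for every $x\in D$ and every $\epsilon\in(0,1]$.
\end{theorem}

The running cost will be
\[
F=\tfrac\lambda2\|\cdot\|^2+\lambda\kappa G,
\]
where $G$ is law invariant with Lipschitz gradient and $\kappa>0$ is small. For a solution of \eqref{eq:FB} with $t=0$, put $U=Z/\lambda-Y$ and $\hat w(s)=\int_0^se^\tau dw(\tau)$. Then $dY=-(Y+U)\,ds+\sigma\,dw$. The process $U$ has drift $U-\kappa D_XG(Y)$ and vanishes at time $T$. Thus \eqref{eq:FB} is equivalent to
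\begin{equation}\label{eq:U}
e^sY(s)=Y(0)+\sigma\hat w(s)-\int_0^se^\tau U(\tau)\,d\tau,\qquad
U(s)=\kappa\,\E\Big[\int_s^Te^{s-\tau}D_XG(Y(\tau))\,d\tau\,\Big|\,\cF^s\Big].
\end{equation}
We note that $\E\,\hat w_i(s)^2\le9s$ for $s\le1$.

\subsection{PRELIMINARIES}
Fix $\Psi\in C_c^\infty((-2,2)^n)$, odd in $y_n$, with $\Psi(y)=y_n$ on $[-1,1]^n$, and let $K_0=\sup|\nabla\Psi|$. Fix $\varphi\in C_c^\infty((1,2))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[5/4,7/4]$. Choose $A>3$ such that
\begin{equation}\label{eq:Achoice}
27n(1+K_0)(A-3)^{-2}\le\tfrac12 .
\end{equation}
Next take $\eta\in(0,1/16]$ so small that
\begin{equation}\label{eq:eta}
3\sqrt\eta\le\min\{1,T\},\qquad4A\eta^{1/4}\le1,\qquad14\pi\sqrt r\,\lceil8n\log(2/r)\rceil\le\tfrac1{16}\ \text{ for }0<r\le\sqrt\eta .
\end{equation}
One more condition on $\eta$ appears in \eqref{eq:gamma}, and $\kappa$ is chosen last. In this section, $C$ depends only on $n,\lambda,T$, and not on $\eta$ or $\kappa$. The construction uses the scales
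\[
\mathcal E=\{4^{-j}\epsilon_0:j\ge0\},\qquad\epsilon_0=\min\{\eta^{(n+2)/2},e^{-T}/8\}.
\]

For $\epsilon\in\mathcal E$, define $s_\epsilon$ by $I(s_\epsilon,\epsilon)=\eta\,\omega_\sigma(\epsilon)$. Let $J_\epsilon$ be the set of numbers $u=2^{-j}$, $j\in\mathbb N$, such that
\[
s_\epsilon\le u\le\sqrt{s_\epsilon}\qquad\text{and}\qquad h(u,\epsilon)\ge\eta\,\omega_\sigma(\epsilon).
\]
The cost will act during the time windows $(u,2u)$, $u\in J_\epsilon$. They carry a fixed fraction of the integral defining $\omega_\sigma$.

\begin{lem}\label{lem:windows}
The time $s_\epsilon$ is nondecreasing in $\epsilon\in\mathcal E$, and
\[
\epsilon\le s_\epsilon\le\eta,\qquad\eta\,\omega_\sigma(\epsilon)\le\sum_{u\in J_\epsilon}u\,h(u,\epsilon)\le2\,\omega_\sigma(\epsilon).
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

On the bounded open convex set $\mathcal B=\{\Xi\in\cH:\|\Xi\|<3\sqrt n,\ \E\,\Xi_1>e^{-T}/4\}$, define
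\[
\vartheta(\Xi)=-\log(2\,\E\,\Xi_1),\qquad R(\Xi)=e^{\vartheta(\Xi)}\Xi,\qquad\rho(\Xi)=\dist(R(\Xi),\mathcal U),
\]
where $\mathcal U$ is the set of elements of $\cH$ that are uniformly distributed modulo $\mathbb Z^n$. The maps $\vartheta$ and $R$ are smooth, with first and second derivatives bounded by $C$. Let $\Lambda\in[1,C]$ be a Lipschitz constant of $R$, and hence of $\rho$. Both $\vartheta$ and $\rho$ are law invariant.

Fix $X\in\cH_0$ with law $m$, and let $\bar Y(s)=e^{-s}(X+\sigma\hat w(s))$. Then $\vartheta(\bar Y(s))=s$ and $\rho(\bar Y(s))=0$. So $\vartheta$ reads the time along $\bar Y$, and $\rho$ detects departures from it.

\subsection{ENCODING THE POSITION OF AN AGENT}
Fix $\epsilon\in\mathcal E$, and set
\[
r_\epsilon=\max\{\epsilon,\sigma_n\sqrt{s_\epsilon}\}\le\sqrt\eta,\qquad N=\lceil8n\log(2/r_\epsilon)\rceil .
\]
Let $\mathcal C_\epsilon\subset\{-1,1\}^N$ be maximal among sets whose distinct elements satisfy $a\cdot b\le N/2$. By Hoeffding's inequality, each $a$ excludes at most a fraction $e^{-N/8}$ of all words. Hence $|\mathcal C_\epsilon|\ge e^{N/8}\ge(2/r_\epsilon)^n$. We can therefore choose points $x^a\in D$, $a\in\mathcal C_\epsilon$, such that the boxes
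\[
D^a=\{x\in D:\max_i|x_i-x_i^a|\le r_\epsilon\}
\]
cover $D$.

Let $\zeta_a$ be the $1$-periodic function equal to $a_i\sin(2\pi Nz)$ for $(i-1)/N\le z\le i/N$. It is $2\pi N$-Lipschitz, has mean zero, and satisfies $\int_0^1\zeta_a\zeta_b=a\cdot b/(2N)$. Define
\[
X^a=X+\epsilon\,\zeta_a(X_n)\,e_n,\qquad m^a=\cL_{X^a},\qquad\bar Y^a(s)=e^{-s}(X^a+\sigma\hat w(s)).
\]
By \eqref{eq:eta} we have $2\pi N\epsilon\le1/16$, so $X^a$ is the image of $X$ under a bi-Lipschitz bijection of $D$. Thus $m^a$ has a positive density on $D$, its support is $D$, and $W_\infty(m,m^a)\le\epsilon$. Since $\E X^a=\E X$,
\begin{equation}\label{eq:free}
\vartheta(\bar Y^a(s))=s,\qquad\rho(\bar Y^a(s))\le\epsilon,\qquad0\le s\le T .
\end{equation}
Also $\|\bar Y^a(s)\|\le2\sqrt n$. Hence $\mathcal B$ contains the closed ball of radius $\epsilon$ around any variable with the law of $\bar Y^a(s)$.

Let $\mathcal S_{\epsilon,a}$ be the set of all variables that have the law of $\bar Y^a(s)$ for some $s\le3\sqrt{s_\epsilon}$. Put $\delta=1/(40\Lambda)$ and
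\[
\mathcal N_{\epsilon,a}=\{\Xi:\dist(\Xi,\mathcal S_{\epsilon,a})\le2\delta\epsilon\}\subset\mathcal B .
\]
The next lemma says that, up to time $3\sqrt{s_\epsilon}$, both $\epsilon$ and $a$ can be read from the law in spite of the noise.

\begin{lem}\label{lem:sep}
The closed sets $\mathcal N_{\epsilon,a}$, for $\epsilon\in\mathcal E$ and $a\in\mathcal C_\epsilon$, are pairwise disjoint. On $\mathcal N_{\epsilon,a}$ we have $\frac38\epsilon\le\rho<\frac32\epsilon$.
\end{lem}
\begin{proof}
Let $\phi_b$ be the periodic primitive of $\zeta_b$ with mean zero, and let $\Phi_b(\Xi)=\E\,\phi_b(R(\Xi)_n)$. This functional is law invariant and $\Lambda$-Lipschitz on $\mathcal B$, and $|\Phi_b|\le\rho$. We have $\E\,\phi_b(X_n+\sigma_n\hat w_n(s))=0$. For $s\le3\sqrt{s_\epsilon}$, the mean value theorem therefore gives
\[
\Big|\Phi_b(\bar Y^a(s))-\epsilon\int_0^1\zeta_a\zeta_b\Big|\le2\pi N\epsilon\,(3\sigma_n\sqrt s+\epsilon)\le14\pi N\sqrt{r_\epsilon}\,\epsilon\le\frac\epsilon{16}.
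\]
Here we used $\sigma_n\sqrt s\le(3\sigma_n\sqrt{s_\epsilon})^{1/2}\le\sqrt{3r_\epsilon}$ and \eqref{eq:eta}. Consequently, on $\mathcal S_{\epsilon,a}$,
\[
\tfrac7{16}\epsilon\le\Phi_a\le\rho\le\epsilon,\qquad\Phi_b\le\tfrac5{16}\epsilon\quad\text{for }b\in\mathcal C_\epsilon\setminus\{a\}.
\]
Passing to $\mathcal N_{\epsilon,a}$ changes these functionals by at most $\epsilon/20$. This gives the bounds on $\rho$, which separate different scales. The functionals $\Phi_b$ separate different words of the same scale.
\end{proof}

\subsection{CONSTRUCTION OF THE COST}
Fix $\epsilon\in\mathcal E$ and $u\in J_\epsilon$. Write $h_u=h(u,\epsilon)$ and $\ell_i=\max\{h_u,\sigma_i\sqrt u\}$. Then
\begin{equation}\label{eq:ell}
\max\{h_u,r_\epsilon\}\le\ell_n\le\dots\le\ell_1\le\eta^{1/4},\qquad h_u^2\,\ell_1\cdots\ell_n=\epsilon^2,\qquad\epsilon\le\eta^{1/8}h_u .
\end{equation}
By \eqref{eq:eta}, the function
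\[
\Psi_u(y)=Ah_u\ell_n\,\Psi\Big(\frac{y_1}{A\ell_1},\dots,\frac{y_n}{A\ell_n}\Big)
\]
is supported in $(-\frac12,\frac12)^n$. We extend it $\mathbb Z^n$-periodically. It satisfies
\begin{equation}\label{eq:bump}
\begin{gathered}
\nabla\Psi_u(y)=h_ue_n\quad\text{if }|y_i|\le A\ell_i\text{ for all }i,\\
|\nabla\Psi_u|\le K_0h_u,\qquad|\nabla^2\Psi_u|\le C,\qquad\int_D\Psi_u=0,\qquad\int_D|\nabla\Psi_u|^2\le C\epsilon^2 .
\end{gathered}
\end{equation}
On the open set $\mathcal O_\epsilon=\{\Xi\in\mathcal B:\rho(\Xi)<2\epsilon\}$, the variable $R(\Xi)$ is within $2\epsilon$ of an element of $\mathcal U$. Taylor's formula around that element gives
\begin{equation}\label{eq:small}
\|\nabla\Psi_u(R(\Xi)-x^a)\|\le C\epsilon,\qquad|\E\,\Psi_u(R(\Xi)-x^a)|\le C\epsilon^2 .
\end{equation}

Let $\chi_{\epsilon,a}$ be the cutoff of Lemma \ref{lem:cutoff} for the set $\mathcal S_{\epsilon,a}$ and the radius $\delta\epsilon$. Its support lies in $\mathcal N_{\epsilon,a}\subset\mathcal O_\epsilon$. We define
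\[
H_{\epsilon,a}(\Xi)=\sum_{u\in J_\epsilon}\varphi\Big(\frac{\vartheta(\Xi)}u\Big)\,\E\,\Psi_u(R(\Xi)-x^a),\qquad
G=\sum_{\epsilon\in\mathcal E}\ \sum_{a\in\mathcal C_\epsilon}\chi_{\epsilon,a}H_{\epsilon,a},
\]
where each product is extended by zero outside $\mathcal B$.

\begin{lem}\label{lem:G}
The functional $G$ is law invariant, its gradient is $C$-Lipschitz and can be computed term by term, and $D_XG(\bar Y(s))=0$ for $0\le s\le T$.
\end{lem}
\begin{proof}
Say that a functional on $\mathcal O_\epsilon$ has size $\alpha$ if it is bounded by $C\alpha$, and its gradient is bounded by $C\alpha/\epsilon$ and is locally $C\alpha/\epsilon^2$-Lipschitz. Sizes multiply under products. The cutoff has size $1$. So has $\varphi(\vartheta/u)$, because $u\ge s_\epsilon\ge\epsilon$. By \eqref{eq:bump} and \eqref{eq:small}, the factor $\E\,\Psi_u(R-x^a)$ has size $\epsilon^2$. The terms of $H_{\epsilon,a}$ have disjoint supports, so $\chi_{\epsilon,a}H_{\epsilon,a}$ has size $\epsilon^2$.

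By Lemma \ref{lem:sep}, these products have disjoint closed supports. Any finite sum of them therefore has a gradient that is locally, and hence globally, $C$-Lipschitz on $\cH$. Each scale contributes finitely many terms, whose sum is $O(\epsilon^2)$ with gradient $O(\epsilon)$. Thus the series converges uniformly together with its gradient. Finally $\bar Y(s)$ lies in none of the supports, since $\rho(\bar Y(s))=0$.
\end{proof}

The gradient of $\vartheta$ is the deterministic vector $-e_1/\E\,\Xi_1$. If $\Xi\in\mathcal O_\epsilon$ and $u<\vartheta(\Xi)<2u$ for some $u\in J_\epsilon$, the chain rule gives
\begin{equation}\label{eq:DH}
D_XH_{\epsilon,a}(\Xi)=e^{\vartheta(\Xi)}\varphi\Big(\frac{\vartheta(\Xi)}u\Big)\nabla\Psi_u(R(\Xi)-x^a)+\gamma(\Xi)\,e_1 ,
\end{equation}
where $\gamma(\Xi)$ is a real number. If there is no such $u$, the gradient is zero. By \eqref{eq:small} we have $|\gamma|\le C(\epsilon^2/u+\epsilon)\le C\epsilon$. This constant does not depend on $\eta$. In view of \eqref{eq:ell}, we can now fix $\eta$ so small that
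\begin{equation}\label{eq:gamma}
|\gamma(\Xi)|\le C\eta^{1/8}h_u\le h_u/32 .
\end{equation}

\subsection{PROOF OF THEOREM \ref{thm:lower}}
We take $\kappa$ small, depending only on $n,\lambda,T$. First we require that $\kappa D_XG$ be $1$-Lipschitz. Then $F$ is convex with $2\lambda$-Lipschitz gradient, and Proposition \ref{prop:BGY} applies with $L=L(\lambda,T)$. By Lemma \ref{lem:G}, the pair $(Y,U)=(\bar Y,0)$ solves \eqref{eq:U}. Hence
\begin{equation}\label{eq:base}
\partial_mV(m,0)(x)=\lambda x,\qquad x\in D .
\end{equation}

Now fix $\epsilon\in\mathcal E$ and $a\in\mathcal C_\epsilon$, and let $(Y,U)$ solve \eqref{eq:U} with $Y(0)=X^a$. By \eqref{eq:stab} we have $\|Y(s)-\bar Y(s)\|\le L\epsilon$, so $\|D_XG(Y(s))\|\le C\epsilon$. Then \eqref{eq:U} gives $\|U(s)\|\le C\kappa\epsilon$ and $\|Y(s)-\bar Y^a(s)\|\le C\kappa\epsilon$. For small $\kappa$, it follows from \eqref{eq:free} that $Y(s)\in\mathcal B$ and
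\begin{equation}\label{eq:track}
\|Y(s)-\bar Y^a(s)\|<\delta\epsilon,\qquad\rho(Y(s))<\tfrac32\epsilon,\qquad|\vartheta_s-s|\le\tfrac18\epsilon
\end{equation}
on $[0,T]$, where $\vartheta_s=\vartheta(Y(s))$. We claim that
\begin{equation}\label{eq:onlyH}
D_XG(Y(s))=D_XH_{\epsilon,a}(Y(s)),\qquad0\le s\le T .
\end{equation}
For $s\le3\sqrt{s_\epsilon}$, the functionals $G$ and $H_{\epsilon,a}$ agree near $Y(s)$, by \eqref{eq:track} and Lemma \ref{lem:sep}. For later $s$ we have $\vartheta_s>2\sqrt{s_\epsilon}\ge2\sqrt{s_{\epsilon'}}$ for every scale $\epsilon'\le\epsilon$, so all the functionals $H_{\epsilon',b}$ of these scales vanish near $Y(s)$. The terms of scale $\epsilon'\ge4\epsilon$ are supported where $\rho\ge\frac32\epsilon$, so they also vanish near $Y(s)$. Both sides of \eqref{eq:onlyH} are then zero, and the claim is proved.

For $u\in J_\epsilon$, let $T_u=\{s:u<\vartheta_s<2u\}$. Since $\epsilon\le u$, this set lies in $[7u/8,17u/8]$, and $\varphi(\vartheta_s/u)=1$ on $[11u/8,13u/8]$. By \eqref{eq:DH}, \eqref{eq:gamma} and \eqref{eq:onlyH}, the variable $D_XG(Y(s))$ is bounded a.s.\ by $Ch_u$ for $s\in T_u$, and it vanishes if $s$ lies in no $T_u$. Lemma \ref{lem:windows} and \eqref{eq:U} give $|U(s)|\le C\kappa\,\omega_\sigma(\epsilon)$ a.s. After a last reduction of $\kappa$, the definition of $J_\epsilon$ yields
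\begin{equation}\label{eq:drift}
\int_0^Te^\tau|U(\tau)|\,d\tau\le\eta\,\omega_\sigma(\epsilon)\le h_u\qquad\text{a.s., for all }u\in J_\epsilon .
\end{equation}

We next follow an agent who starts in $D^a$. Let $s\in T_u$, and suppose that $X^a\in D^a$ and $|\hat w(s)|\le(A-3)\sqrt u$. By \eqref{eq:U}, \eqref{eq:ell} and \eqref{eq:drift},
\[
|e^sY_i(s)-x^a_i|\le r_\epsilon+(A-3)\sigma_i\sqrt u+h_u\le(A-1)\ell_i\le1 .
\]
In particular $|e^sY_i(s)|\le2$. Since $|e^{\vartheta_s-s}-1|\le\epsilon/4$ and $\epsilon\le\ell_i$, we obtain $|R(Y(s))_i-x_i^a|\le A\ell_i$ for all $i$. Thus $\nabla\Psi_u(R(Y(s))-x^a)=h_ue_n$.

The condition on $\hat w(s)$ is independent of $\cF^0$. As $s\le3u\le1$, it fails with probability at most $27n(A-3)^{-2}$. From \eqref{eq:Achoice} and \eqref{eq:bump} we deduce
\[
\E\big[\partial_n\Psi_u(R(Y(s))-x^a)\,\big|\,\cF^0\big]\ge h_u/2\qquad\text{on }\{X^a\in D^a\}.
\]
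We insert this into \eqref{eq:U}, using \eqref{eq:DH}, \eqref{eq:gamma} and $e^{\vartheta_s-s}\ge7/8$. On the same event,
\[
U_n(0)\ge\kappa\sum_{u\in J_\epsilon}\Big(\frac78\cdot\frac u4\cdot\frac{h_u}2-\frac{5u}4\cdot\frac{h_u}{32}\Big)\ge\frac\kappa{16}\sum_{u\in J_\epsilon}uh_u\ge\frac{\kappa\eta}{16}\,\omega_\sigma(\epsilon).
\]
Recall that $\partial_mV(m^a,0)(X^a)=Z(0)=\lambda X^a+\lambda U(0)$. Comparing with \eqref{eq:base}, we find
\[
\big(\partial_mV(m^a,0)(x)-\partial_mV(m,0)(x)\big)\cdot e_n\ge\frac{\lambda\kappa\eta}{16}\,\omega_\sigma(\epsilon)
\]
for a.e.\ $x\in D^a$, and by continuity for all $x\in D^a$. These boxes cover $D$, which proves the theorem for $\epsilon\in\mathcal E$. For a general $\epsilon\le1$, take the largest $\epsilon'\in\mathcal E$ with $\epsilon'\le\epsilon$. Then $\epsilon'\ge\epsilon_0\epsilon/4$, and Lemma \ref{lem:h}(ii) gives $\omega_\sigma(\epsilon')\ge\frac{\epsilon_0}4\omega_\sigma(\epsilon)$. \qed

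\section{INTERPRETATION}\label{sec:int}
\subsection{A FIXED DIFFUSION MATRIX}
\begin{cor}
Assume \eqref{eq:A1}--\eqref{eq:A3}, let $\sigma$ have rank $k$, and put
\[
\alpha=\min\Big\{\frac2{n-k+2},\frac6{n+2}\Big\}.
\]
Then \eqref{eq:orders} holds, with constants depending on $\sigma$. Moreover, let $t<T$, $m\in\mathcal P_2(\R^n)$ and $0<\alpha'<\alpha$. For $m$-a.e.\ $x$ there is $C_x<\infty$ such that
\begin{equation}\label{eq:holder}
|\partial_mV(m',t)(x)-\partial_mV(m,t)(x)|\le C_x\,W_2(m,m')^{\alpha'}
\end{equation}
whenever $W_2(m,m')\le1$ and $x\in\supp m'$. If $3k\ne2n+4$ and \eqref{eq:dens} holds, one can take $\alpha'=\alpha$ at every $x\in B(x_0,r)$. For the data of Theorem \ref{thm:lower} and $t=0$, estimate \eqref{eq:holder} fails at every $x\in D$ if $\alpha'>\alpha$, and also if $\alpha'=\alpha$ and $3k=2n+4$.
\end{cor}
\begin{proof}
The product in \eqref{eq:h} is comparable to $h^{n-k}\max\{h,\sqrt s\}^k$. Hence
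\[
h(s,\epsilon)\asymp\min\{\epsilon^{2/(n+2)},\ \epsilon^{2/(n-k+2)}s^{-q}\},\qquad q=\frac k{2(n-k+2)} .
\]
The two expressions agree at $s=\epsilon^{4/(n+2)}$. Integrating in the cases $q<1$, $q=1$ and $q>1$ gives the three lines of \eqref{eq:orders}. By \eqref{eq:max}, the sum $\sum_{j\ge0}(2^{j\alpha'}S_{2^{-j}})^2$ is locally $m$-integrable. It is therefore finite $m$-a.e., which gives \eqref{eq:holder}. The last two assertions follow from \eqref{eq:point} and Theorem \ref{thm:lower}.
\end{proof}

In particular, at states satisfying \eqref{eq:dens}, the Lipschitz estimate of \cite[Theorem 5.3]{BGY} carries over to the individual agent for all admissible costs exactly when $k=n\le3$. Degenerate noise can also be as effective as full noise. For instance, when $n=8$, ranks $7$ and $8$ both give the exponent $3/5$.

\begin{rem}
The ceiling $6/(n+2)$ is caused by the running cost, which can act before the noise has spread the agent. If $F=0$, then $\xi=0$ in the proof of Theorem \ref{thm:upper}, and $M_t\,\omega_\sigma(\epsilon)$ can be replaced in \eqref{eq:max} by $h(T-t,\epsilon)=O(\epsilon^{2/(n-k+2)})$.
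\end{rem}

\subsection{VANISHING NOISE}
If $\sigma_1\le\epsilon^{2/(n+2)}$, then \eqref{eq:h} gives $\omega_\sigma(\epsilon)=\epsilon^{2/(n+2)}$. Noise below this level does not improve the worst case at scale $\epsilon$. At the other end, let $n\le3$ and let $\sigma$ be invertible. By \eqref{eq:hmin} and monotone convergence,
\[
\frac{\omega_\sigma(\epsilon)}\epsilon\ \uparrow\ \frac4{4-n}\,(\det\sigma)^{-1/2}\qquad\text{as }\epsilon\downarrow0 .
\]
The worst-case Lipschitz constant of the feedback in $m$, at states satisfying \eqref{eq:dens}, therefore has exact order $(\det\sigma)^{-1/2}$.

\appendix
\section{Proofs for Section \ref{sec:form}}\label{app:A}
\subsection{Proof of Lemma \ref{lem:cutoff}}
Let $f=\min\{1,(5-3\dist(\cdot,\mathcal S)/r)^+\}$ and $\mu=r^2/64$, and put
\[
\chi(X)=\sup_{X'}\inf_{X''}\Big\{f(X'')+\frac{\|X'-X''\|^2}{2\mu}-\frac{\|X-X'\|^2}\mu\Big\}.
\]
The theorem of Lasry and Lions \cite{LL} states that, for bounded uniformly continuous $f$ on a Hilbert space, this function has a $C/\mu$-Lipschitz gradient. Both convolutions preserve the range $[0,1]$ and the Lipschitz constant $3/r$. By \eqref{eq:atomless}, they also preserve law invariance. Since $0\le f\le1$, the extrema can be restricted to $\|X'-X''\|\le\sqrt{2\mu}$ and $\|X-X'\|\le\sqrt\mu$. The sum of these radii is less than $r/3$. Finally, $f=1$ up to distance $4r/3$ from $\mathcal S$, and $f=0$ from distance $5r/3$ on. This gives the required values of $\chi$. \qed

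\subsection{Proof of Lemma \ref{lem:h}}
The bound $h\ge\epsilon$ follows from \eqref{eq:h}, since each factor of the product is at most $1$ when $s\le1$. The rest of (i) and (ii) is read from \eqref{eq:hmin}. That formula also shows that $v\mapsto e^vh(e^v,\epsilon)$ is log-concave on $\R$. The primitive from $-\infty$ of a log-concave function is log-concave \cite{Pre}. Hence $v\mapsto\log I(e^v,\epsilon)$ is concave, which gives the inequality in (iii).

With $h_0=\epsilon^{2/(n+2)}$, equation \eqref{eq:h} gives $h(s,\epsilon)=h_0\,h(s/h_0^2,1)$. Setting $\Gamma(v)=\log I(e^v,1)$ and $v=-2\log h_0$, we obtain
\[
\log\big(I(s,\epsilon)/\omega_\sigma(\epsilon)\big)=\Gamma(v+\log s)-\Gamma(v).
\]
Since $\Gamma$ is concave and $\log s\le0$, this is nondecreasing in $v$, and so nonincreasing in $\epsilon$. \qed

\section{Proofs for Section \ref{sec:upper}}\label{app:B}
\subsection{Proof of Proposition \ref{prop:lin}}
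Write $\E_s=\E[\,\cdot\,|\,\cF^s]$. For a unit vector $e$, consider the adjoint system
\[
P(s)=e-\frac1\lambda\int_t^sQ\,d\tau,\qquad Q(s)=\E_s\Big[\beta_T^*P(T)+\int_s^T\beta^*P\,d\tau\Big].
\]
For square integrable adapted $v$, write $\bar v(s)=\int_t^sv$. The bilinear form
\[
(v,v')\mapsto\E\Big[\int_t^T(\lambda v\cdot v'+\beta^*\bar v\cdot\bar v')\,ds+\beta_T^*\bar v(T)\cdot\bar v'(T)\Big]
\]
is bounded, and it is coercive by \eqref{eq:A2}. The Lax--Milgram theorem, with unknown $v=-Q/\lambda$, provides a solution $(P,Q)$.

We show that $P$ and $Q$ are bounded. Fix $s$, and let $q^2=\E_s\int_s^T|Q|^2d\tau$. Integration by parts and the tower property give
\[
P(s)\cdot Q(s)=\frac{q^2}\lambda+\E_s\Big[\beta_T^*P(T)\cdot P(T)+\int_s^T\beta^*P\cdot P\,d\tau\Big].
\]
For $\theta>0$ and $\tau\ge s$, we have $\E_s|P(\tau)|^2\le(1+1/\theta)|P(s)|^2+(1+\theta)\lambda^{-2}(\tau-s)q^2$. Choosing $\theta$ with $(1+\theta)(c_T'T+c'T^2/2)<\lambda$, we get
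\[
q^2\le C|P(s)|\,|Q(s)|+C|P(s)|^2 .
\]
The equation for $Q$ gives $|Q(s)|\le C(|P(s)|+q)$. Together these imply $q\le C|P(s)|$, and then $|Q(s)|\le C|P(s)|$ a.s. By Fubini's theorem and Gronwall's lemma, $|P|\le C$ and $|Q(t)|\le C$ a.s.

Two further integrations by parts give
\begin{align*}
e\cdot\cZ(t)&=\E_t\Big[P(T)\cdot(\beta_T\cY(T)+\xi_T)+\int_t^T\Big(P\cdot(\beta\cY+\xi)+\frac1\lambda Q\cdot\cZ\Big)ds\Big],\\
\cY(t)\cdot Q(t)&=\E_t\Big[\cY(T)\cdot\beta_T^*P(T)+\int_t^T\Big(\cY\cdot\beta^*P+\frac1\lambda\cZ\cdot Q\Big)ds\Big].
\end{align*}
Subtracting, we find $e\cdot\cZ(t)=\cY(t)\cdot Q(t)+\E_t[P(T)\cdot\xi_T+\int_t^TP\cdot\xi\,ds]$. The result follows by letting $e$ run over a basis. \qed

\subsection{Proof of Proposition \ref{prop:Theta}}
\emph{The flow.} Take one $X$ with law $m$, and its solution $(Y,Z)$ of \eqref{eq:FB}. By Proposition \ref{prop:BGY} and Lemma \ref{lem:CD}, $Z(s)$ is an $L$-Lipschitz function of $Y(s)$. Extend its components to $\R^n$ by
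\[
g_i(s,x)=\operatorname*{ess\,inf}\big(Z_i(s)+L|x-Y(s)|\big).
\]
Then $g$ is $\sqrt nL$-Lipschitz in $x$, and measurable in $s$ by Fubini's theorem. We have $Z(s)=g(s,Y(s))$, so $g(\cdot,0)$ is bounded. Put $K=\sqrt nL/\lambda$, and let $y(\cdot,x)$ be the pathwise solution of
\[
y(s,x)=x-\frac1\lambda\int_t^sg(\tau,y(\tau,x))\,d\tau+\sigma(w(s)-w(t)).
\]
This flow is independent of $\cF^t$, and $Y(s)=y(s,X)$. The feedback $-g/\lambda$ has the same cost from every initial variable with law $m$, so it generates the optimal trajectory from each of them.

Fix $s>t$. Let $h=h(s-t,\epsilon)\le1$ and $m_s=\cL_{Y(s)}$, and let $p(x,\cdot)$ be the law of $y(s,x)$. Below, $Q$ runs over the half-open cubes of the grid $h\mathbb Z^n$.

\emph{Probability of a cube.} Let $B$ be a unit ball, and let $\bar y$ be the position at time $s$ of the noiseless trajectory from its center. We claim that, for $x\in B$,
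\begin{equation}\label{eq:cube}
(1+\dist(\bar y,Q))^{n+1}\,p(x,Q)\le C\prod_{i=1}^n\frac h{\max\{h,\sigma_i\sqrt{s-t}\}}=C\,\frac{h^{n+2}}{\epsilon^2}.
\end{equation}
Let $j$ be the number of indices with $\sigma_i\sqrt{s-t}>h$, and let $\tau_0=\min\{s-t,1/(4K)\}\ge(s-t)/C$. Let $\Gamma\in\R^j\subset\R^n$ consist of the first $j$ components of $(w(s)-w(s-\tau_0))/\sqrt{\tau_0}$. On $[t,s]$, write
\[
w(\tau)-w(t)=\frac{(\tau-s+\tau_0)^+}{\sqrt{\tau_0}}\,\Gamma+\tilde w(\tau).
\]
The Gaussian process $\tilde w$ is uncorrelated with the standard Gaussian vector $\Gamma$, and hence independent of it.

Freeze $\tilde w$, take two values $\Gamma,\Gamma'$, and put $d=\sqrt{\tau_0}\,\sigma(\Gamma'-\Gamma)$. The two trajectories agree up to time $s-\tau_0$. By Gronwall's lemma they differ by at most $e^{1/4}|d|$ afterwards. At time $s$ they therefore differ by at least $(1-e^{1/4}/4)|d|\ge|d|/2$. So the values of $\Gamma$ for which $y(s,x)\in Q$ form a set of $j$-dimensional volume at most $C\prod_{i\le j}h/(\sigma_i\sqrt{s-t})$. On this set, Gronwall's lemma also gives
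\[
1+\dist(\bar y,Q)\le C(1+|\Gamma|)(1+\sup|\tilde w|).
\]
The product of $(1+|z|)^{n+1}$ and the Gaussian density is bounded, and $\E(1+\sup|\tilde w|)^{n+1}\le C$. Integrating first in $\Gamma$ and then in $\tilde w$ proves \eqref{eq:cube}. When $j=0$, only the second integration is needed.

\emph{Parts (a) and (b).} Define the Borel functions
\begin{equation}\label{eq:Pi}
\Pi(s,x)=\sum_{Q:\,m_s(Q)>0}\frac{p(x,Q)^2}{m_s(Q)},\qquad\Theta(s,x)=\sqrt n\,h+\epsilon\sqrt{\Pi(s,x)} .
\end{equation}
Since $m_s(Q)=\int p(x,Q)\,m(dx)$, for $m$-a.e.\ $x$ the omitted cubes have $p(x,Q)=0$. For such $x$, and $\psi$ as in (a), the Cauchy--Schwarz inequality gives
\[
\E\,\psi(y(s,x))\le\sqrt n\,h+\sum_Qp(x,Q)\inf_Q\psi\le\sqrt n\,h+\sqrt{\Pi(s,x)}\,\Big(\int\psi^2dm_s\Big)^{1/2}\le\Theta(s,x).
\]
This is (a). Next, $\sum_Q(1+\dist(\bar y,Q))^{-n-1}\le Ch^{-n}$. Hence \eqref{eq:cube} yields
\[
\int_B\Pi(s,x)\,m(dx)\le\sum_Q\sup_{x\in B}p(x,Q)\le C\,\frac{h^2}{\epsilon^2},
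\]
which proves (b).

\emph{Part (c).} Let $x\in B(x_0,r)$ and $r'=re^{-KT}$. For each path of $w$, the map $y(s,\cdot)$ is a bijection of $\R^n$, and both it and its inverse are $e^{KT}$-Lipschitz. Take $\epsilon$ so small that $2\sqrt n\,\epsilon^{2/(n+2)}\le r'$. We can then group the cubes $Q$ into equal larger cubes $\mathbf Q$, with side between $r'/(4\sqrt n)$ and $r'/(2\sqrt n)$.

If $y(s,x)\in\mathbf Q$, the preimage of each $Q\subset\mathbf Q$ lies in $B(x,r)$ and has volume at least $e^{-nKT}h^n$. By \eqref{eq:dens},
\[
m_s(Q)\ge\theta e^{-nKT}h^n\,p(x,\mathbf Q)\qquad\text{for }Q\subset\mathbf Q .
\]
Using \eqref{eq:cube} with $B=B(x_0,1)$, we conclude that
\[
\Pi(s,x)\le\frac{e^{nKT}}{\theta h^n}\sum_{\mathbf Q}\max_{Q\subset\mathbf Q}p(x,Q)\le C'\,\frac{h^2}{\epsilon^2}.
\]
This proves (c). \qed

\section{Proof of Lemma \ref{lem:windows}}\label{app:C}
Monotonicity of $s_\epsilon$ follows from Lemma \ref{lem:h}(iii). We now fix $\epsilon$ and drop it from $h$, $I$ and $\omega=\omega_\sigma(\epsilon)$. Since $I$ is concave and $I(0)=0$, we have $I(\eta)\ge\eta\omega$, so $s_\epsilon\le\eta$. Since $h\le\epsilon^{2/(n+2)}\le\eta$ and $\omega\ge\epsilon$, we have $\eta s_\epsilon\ge I(s_\epsilon)\ge\eta\epsilon$, so $s_\epsilon\ge\epsilon$.

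The upper bound on the sum follows from $uh(u)\le2\int_{u/2}^uh$. For the lower bound, let $u$ run over all powers of $2$ in $[s_\epsilon,\sqrt{s_\epsilon}]$. The intervals $[u,2u]$ cover $[2s_\epsilon,\sqrt{s_\epsilon}]$. By Lemma \ref{lem:h}(iii) and the concavity of $I$,
\[
\sum_uu\,h(u)\ge I(\sqrt{s_\epsilon})-I(2s_\epsilon)\ge(\sqrt\eta-2\eta)\,\omega .
\]
The terms with $h(u)<\eta\omega$ contribute at most $2\sqrt{s_\epsilon}\,\eta\omega\le\eta\omega$. The remaining terms are those of $J_\epsilon$. Their sum is at least $(\sqrt\eta-3\eta)\omega\ge\eta\omega$, because $\eta\le1/16$. \qed

\end{document}
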